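# Two-Stage Submodular Maximization Under Knapsack Constraints Without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-stage submodular maximization, a set of articles is bought within a budget, and each of $m$ categories then picks its best independent subset. For monotone functions and the intersection of $k$ matroids, Liu, Jin, Du, and Zhang obtained the ratio $(1-\mathrm e^{-(k+1)})/(2(k+1))$. We give randomized polynomial-time algorithms that need no monotonicity and have a better ratio in expectation. Let $\lambda=k/(1-\mathrm e^{-k})$ and fix $\varepsilon>0$. For nonnegative submodular functions, arbitrary $k$-systems, and any fixed number of knapsacks, we obtain the ratio $\lambda/(\lambda+1)^2-\varepsilon$. The constant $\lambda/(\lambda+1)^2=1/(k+2+O(1/k))$ exceeds the earlier ratio for every integer $k\ge1$. For $k\ge12$ matroids and one knapsack with positive costs, a second algorithm, which returns only the first-stage set, has ratio $1/(k+1+O(\log k/k))$.

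**Key words:** non-monotone submodular function; two-stage maximization; knapsack constraint; $k$-system; matroid

## 1 Introduction

We study how to choose one affordable collection of articles that serves many categories. Let $V$ be a set of $n$ articles. Category $j\in\{1,\dots,m\}$ has a submodular function $f_j:2^V\to\mathbf R_{\ge0}$ and a family $\mathcal I_j$ of independent sets. There are $d$ nonnegative cost vectors $c^1,\dots,c^d$ with nonnegative budgets $B^1,\dots,B^d$. A set $S$ is *feasible* if $c^i(S)\le B^i$ for all $i$. The problem is

$$\mathrm{OPT}=\max_{S\text{ feasible}}F(S),\qquad F(S)=\sum_{j=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I_j}f_j(T).\tag{1}$$

Balkanski et al. [2] introduced this problem for monotone functions and a cardinality bound on $S$. In that setting, the replacement greedy algorithm of Stan et al. [3] has ratio $(1-\mathrm e^{-2})/2$ for one matroid, and Yang et al. [4] obtained $(1-\mathrm e^{-(k+1)})/(k+1)$ for $k$ matroids. Liu et al. [1] replaced the cardinality bound by a knapsack and proved half of this ratio. Without monotonicity, Tang [5] gave the ratio $1/(2\mathrm e)$ for cardinality bounds in both stages, and Ref. [6] treats differences of a monotone submodular function and a modular one. The case $m=1$ is ordinary constrained maximization. There, for a non-monotone function, a $k$-system, and $d$ knapsacks, Feldman et al. [7] lose a factor of about $k+2d+O(\sqrt{k+d})$. For a $k$-system without knapsacks, a recent preprint [8] reports the factor $k+O(\log k)$. We know of no published guarantee for Eq. (1) with general non-monotone functions, arbitrary $m$, and either a knapsack or several matroids.

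We prove two results. Throughout, $\lambda=k/(1-\mathrm e^{-k})$.

- **Theorem 1** allows arbitrary $k$-systems and any fixed $d$ and $\varepsilon$. Its ratio is $\lambda/(\lambda+1)^2-\varepsilon$, and $1/(\lambda+1)-\varepsilon$ if the functions are monotone. The algorithm also returns the second-stage sets.
- **Theorem 2** concerns the constraints of Ref. [1], namely $k$ matroids and one knapsack with positive costs, for $k\ge12$. Its ratio is $(1-O(\log k/k^2))/(k+1)$ without monotonicity. It bounds $F(S)$, but does not produce second-stage sets that attain the bound.

The table lists the reciprocals of the ratios, with $\varepsilon$ omitted.

| $k$ | 1 | 2 | 3 | 10 | 100 | large $k$ |
|---|---|---|---|---|---|---|
| Ref. [1]: monotone, $k$ matroids | 4.63 | 6.31 | 8.15 | 22.00 | 202.00 | $2k+2+o(1)$ |
| Theorem 1: monotone, $k$-systems | 2.58 | 3.31 | 4.16 | 11.00 | 101.00 | $k+1+o(1)$ |
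| Theorem 1: non-monotone, $k$-systems | 4.21 | 4.75 | 5.47 | 12.10 | 102.01 | $k+2+o(1)$ |
| Theorem 2: non-monotone, $k$ matroids | – | – | – | – | 101.69 | $k+1+o(1)$ |

An algorithm for $k$-systems that returns the second-stage sets and makes polynomially many queries cannot have a factor below $k+1/2$, even for $m=1$ [7]. The non-monotone factor of Theorem 1 is therefore within an additive $3/2+o(1)$ of the best possible. Unlike the algorithm of Ref. [1], ours are randomized, and the exponent of the running time in Theorem 1 depends on $d$ and $\varepsilon$.

Section 2 collects the tools we use. Sections 3 and 4 prove the two theorems, and Section 5 concludes.

## 2 Preliminary

For a set function $f$, write $f(P\mid T)=f(P\cup T)-f(T)$. We abbreviate $T\cup\{v\}$ to $T+v$ and $f(\{v\}\mid T)$ to $f(v\mid T)$. The function is submodular if $f(v\mid T)\ge f(v\mid T')$ whenever $T\subseteq T'$ and $v\notin T'$. For a vector $a$, let $a(T)=\sum_{v\in T}a_v$. Let $y_+=\max\{y,0\}$.

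**Definition 1** Let $\mathcal I\subseteq2^V$ be nonempty and closed under taking subsets. A *base* of $Y\subseteq V$ is a maximal member of $\mathcal I$ contained in $Y$. For $k\ge1$, the family $\mathcal I$ is a *$k$-system* if $|T|\le k|T'|$ for all bases $T,T'$ of every $Y\subseteq V$.

An intersection of $k$ matroids is a $k$-system. Functions and independent sets are accessed through oracles, and in Section 4 each matroid has its own oracle. Arithmetic on reals and sampling a real number count as single steps.

**Proposition 1** Let $f$ be submodular.

(1) If $T,P_1,\dots,P_s$ are pairwise disjoint, then $\sum_if(P_i\mid T)\ge f(\bigcup_iP_i\mid T)$.

(2) Order a set $T$, and let $w(v)$ be the marginal value of $v\in T$ given its predecessors. Then $w(T)=f(T)-f(\varnothing)$. Moreover, for $Y\subseteq T$ and $P\cap T=\varnothing$,
$$f((T\setminus Y)\cup P)\ge f(T)-w(Y)+f(P\mid T).$$

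Both parts follow by telescoping, because deleting elements from the conditioning set cannot decrease a marginal value.

**Proposition 2** (Ref. [9], Lemma 2.2) Let $f$ be nonnegative and submodular, and let $Q$ be fixed. If a random set $T$ contains each element with probability at most $q$, then $\mathbf Ef(Q\cup T)\ge(1-q)f(Q)$.

**Proposition 3** (online gradient ascent [10]) Let $K$ be a compact convex set of diameter at most $D$, and let $G^1,\dots,G^N$ be arbitrary vectors of norm at most $\Gamma$. Let $z^1\in K$, and let $z^{t+1}$ be the Euclidean projection of $z^t+\frac{D}{\Gamma\sqrt N}G^t$ onto $K$. Then for every $z\in K$,
$$\frac1N\sum_{t=1}^N\langle G^t,z-z^t\rangle\le\frac{D\Gamma}{\sqrt N}.$$

**Proposition 4** (generalized exchange property [11]) Let $T,P_1,\dots,P_s$ be pairwise disjoint sets in a matroid, with $T$ and $\bigcup_iP_i$ independent. Then there are pairwise disjoint sets $Y_1,\dots,Y_s\subseteq T$ such that every $(T\setminus Y_i)\cup P_i$ is independent.

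We delete every article that is infeasible by itself. We fix an optimal set $S^*$ and sets $O_j\subseteq S^*$ attaining the maxima in $F(S^*)$. The function $F$ is monotone. It is also subadditive, because every nonnegative submodular function is.

## 3 Two-Stage Maximization Subject to Knapsack and k-System Constraints

Section 3.1 describes the algorithm for $k$-systems, and Section 3.2 analyzes it.

### 3.1 Algorithm

The exchange property behind replacement greedy fails in $k$-systems. We instead maintain a fractional first-stage solution $x$, sample a set $R$ from it, and let each category run a greedy procedure on $R$. Each run reports a vector $a$ that measures which articles it was missing, and $x$ moves in that direction. Each category also puts prices on the articles it uses too often, which controls the loss from non-monotonicity.

The greedy procedure multiplies marginal values by random numbers. This device comes from vertex-weighted online matching [12], and our Lemma 2 adapts the threshold argument of Ref. [13]. Bounding selection frequencies over an explicit collection of solutions is an idea of Ref. [14]. We handle expensive articles by the usual partial enumeration, as in Ref. [15].

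A *sample from $x\in[0,1]^V$* is a pair $(R,r)$ in which all of the following choices are independent. Each $v$ belongs to $R$ with probability $x_v$. Each multiplier $r_v\in[0,1]$ has density $1/(\lambda-kr)$. This is a probability density because $\lambda/(\lambda-k)=\mathrm e^k$.

**Algorithm 1 Perturbed greedy** $(f,\mathcal I,p,R,r)$

1. Let $h(T)=f(T)-p(T)$ and $T_0=\varnothing$.
2. For $i=1,2,\dots$, call $v\in R\setminus T_{i-1}$ a *candidate* if $T_{i-1}+v\in\mathcal I$ and $h(v\mid T_{i-1})>0$.
   - If there is no candidate, set $T=T_{i-1}$ and go to Line 3.
   - Otherwise choose a candidate $v$ maximizing $r_vh(v\mid T_{i-1})$, breaking ties by a fixed order. Set $\Delta_v=h(v\mid T_{i-1})$, $\pi_i=r_v\Delta_v$, and $T_i=T_{i-1}+v$.
3. For $v\notin T$ with $\{v\}\in\mathcal I$, let $\theta_v=\pi_i$ for the least $i$ with $T_i+v\notin\mathcal I$, and let $\theta_v=0$ if there is no such $i$. Set $a_v=(h(v\mid T)-\theta_v)_+$. For all other $v$, set $a_v=0$.
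4. Return $(T,a)$.

We may assume that $V\neq\varnothing$ and $\max_vF(\{v\})>0$, since otherwise the empty set is optimal. Scale the functions so that this maximum is $1$. Then $1\le\mathrm{OPT}\le n$. For $\varepsilon\in(0,1)$, put

$$\gamma=\frac\varepsilon3,\qquad\delta=\frac{\gamma^3}{3d^2},\qquad\ell=\Big\lceil\frac d{\delta\gamma}\Big\rceil,\qquad\mu=\frac\lambda{1-\gamma},$$

$$D=\sqrt{2mn^3},\qquad\Gamma=\mu\sqrt{5mn},\qquad N=\lceil D^2\Gamma^2/\gamma^2\rceil.$$

For a feasible set $H$, let $b^i=B^i-c^i(H)$, and define

$$L_H=\{v\notin H:\ c^i_v\le\delta b^i\text{ for all }i\},$$

$$P_H=\Big\{x\in[0,1]^V:\ x=0\text{ outside }H\cup L_H,\ \ \sum_{v\in L_H}c^i_vx_v\le(1-\gamma)b^i\text{ for all }i\Big\}.$$

**Algorithm 2 Sampling with prices**

1. For every feasible $H$ with $|H|\le\ell$, set $z=(x,p_1,\dots,p_m)=0$ and perform $N$ rounds of the following steps.
   - Draw a fresh sample $(R,r)$ from $x$.
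   - For each $j$, let $(T_j,a_j)$ be the output of Algorithm 1 on $(f_j,\mathcal I_j,p_j,R,r)$. Put $g_j=(1+\mu)\mathbf 1_{T_j}-\mathbf 1_V$.
   - If $R$ is feasible, record $(R,T_1,\dots,T_m)$.
   - Put $G=\big(\frac1{1-\gamma}\sum_ja_j,\ g_1,\dots,g_m\big)$. Replace $z$ by the projection of $z+\frac D{\Gamma\sqrt N}G$ onto $K=P_H\times[0,n]^{mn}$.
2. Return the record with the largest $\sum_jf_j(T_j)$, or empty sets if there is no record.

### 3.2 Analysis

The first two lemmas concern one call of Algorithm 1. Here $f$ is nonnegative and submodular, $\mathcal I$ is a $k$-system, and $p\ge0$ is fixed. The function $h$ is then submodular.

**Lemma 1** For every $(R,r)$ and every $Q\in\mathcal I$,
$$h(Q\mid T)\le k\sum_{v\in T}r_v\Delta_v+a(Q).$$

**Proof** The element chosen at step $i+1$ was a candidate at step $i$, with at least the same marginal value. Hence $\pi_1\ge\dots\ge\pi_{|T|}\ge\pi_{|T|+1}:=0$.

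Let $Q_i=\{v\in Q\setminus T:T_i+v\notin\mathcal I\}$. The set $T_i$ is a base of $T_i\cup Q_i$, and $Q_i$ is independent, so $|Q_i|\le ki$. Therefore
$$\sum_{v\in Q\setminus T}\theta_v=\sum_{i=1}^{|T|}(\pi_i-\pi_{i+1})|Q_i|\le k\sum_{i=1}^{|T|}\pi_i=k\sum_{v\in T}r_v\Delta_v.$$
The lemma follows, because Proposition 1 gives
$$h(Q\mid T)\le\sum_{v\in Q\setminus T}h(v\mid T)\le\sum_{v\in Q\setminus T}(\theta_v+a_v).\qquad\blacksquare$$

**Lemma 2** If $(R,r)$ is a sample from $x$, then
$$\mathbf E\langle a,x\rangle\le\mathbf E\sum_{v\in T}(\lambda-kr_v)\Delta_v.$$

**Proof** We compare the contributions of a single article $v$. Its contribution to the right side is nonnegative, so we may assume $\{v\}\in\mathcal I$.

Condition on the memberships and multipliers of all other articles. Let $T'$ be the output on $R\setminus\{v\}$, let $\theta$ be the value of $\theta_v$ in that run, and put $w=h(v\mid T')$. These objects are now fixed. The actual run agrees with the run on $R\setminus\{v\}$ for as long as it has not chosen $v$. Thus $a_v=(w-\theta)_+$ if $v\notin T$, and $a_v=0$ otherwise. We may therefore assume $w>\theta\ge0$.

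Suppose that $v\in R$ and $r_v>\theta/w$. We claim that $v\in T$. If not, the two runs coincide, and there are two possibilities.

- If $T'+v\in\mathcal I$, then $v$ is still a candidate when the run stops.
- Otherwise, let $i$ be least with $T_i+v\notin\mathcal I$. Then $v$ is a candidate at step $i$, and $r_vh(v\mid T_{i-1})\ge r_vw>\theta=\pi_i$.

Both contradict Line 2, so $v\in T$. When $v$ is chosen, the current set is contained in $T'$, and so $\Delta_v\ge w$. The conditional contribution of $v$ to the right side is thus at least
$$x_v\int_{\theta/w}^1(\lambda-kr)\,w\,\frac{\mathrm dr}{\lambda-kr}=x_v(w-\theta)\ge x_va_v.\qquad\blacksquare$$

**Corollary 1** Let $Q\in\mathcal I$, let $x^*\ge(1-\gamma)\mathbf 1_Q$, and put $g=(1+\mu)\mathbf 1_T-\mathbf 1_V$. For a sample from $x$,
$$\mathbf Ef(Q\cup T)\le\mathbf E\Big[(1+\mu)f(T)+\frac{\langle a,x^*-x\rangle}{1-\gamma}-\langle g,p\rangle\Big].$$

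**Proof** Both terms on the right side of Lemma 1 are nonnegative, so
$$(1-\gamma)h(Q\mid T)\le k\sum_{v\in T}r_v\Delta_v+\langle a,x\rangle+\langle a,x^*-x\rangle.$$
Take expectations and apply Lemma 2. Since $\sum_{v\in T}\Delta_v=h(T)-h(\varnothing)\le f(T)-p(T)$, we get
$$\mathbf Eh(Q\mid T)\le\mu\,\mathbf E[f(T)-p(T)]+\frac{\mathbf E\langle a,x^*-x\rangle}{1-\gamma}.$$
Finally, $h(Q\mid T)\ge f(Q\cup T)-f(T)-p(V)+p(T)$ and $\langle g,p\rangle=(1+\mu)p(T)-p(V)$. ■

The next two lemmas deal with the knapsacks.

**Lemma 3** There are a feasible set $H$ with $|H|\le\ell$, a point $x^*\in P_H$, and sets $Q_j\in\mathcal I_j$ such that $x^*\ge(1-\gamma)\mathbf 1_{Q_j}$ for all $j$ and
$$\sum_jf_j(Q_j)\ge(1-\gamma)\mathrm{OPT}.$$

**Proof** Order each $O_j$ and define weights $w_j$ as in Proposition 1. By submodularity and the optimality of $O_j$, we have $w_j(v)\ge f_j(v\mid O_j\setminus\{v\})\ge0$. Put $\sigma_v=\sum_{j:v\in O_j}w_j(v)$, so that $\sigma(S^*)\le\mathrm{OPT}$.

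Let $H$ consist of the $\ell$ articles of $S^*$ with the largest $\sigma_v$, or let $H=S^*$ if $|S^*|\le\ell$. Put $Y=S^*\setminus(H\cup L_H)$. Since $c^i(S^*\setminus H)\le b^i$ for each $i$, we have $|Y|\le d/\delta$. Hence
$$\sigma(Y)\le\frac d\delta\cdot\frac{\mathrm{OPT}}\ell\le\gamma\,\mathrm{OPT}.$$
Take $Q_j=O_j\setminus Y$ and $x^*=(1-\gamma)\mathbf 1_{S^*\setminus Y}\in P_H$. By Proposition 1, $\sum_jf_j(Q_j)\ge\mathrm{OPT}-\sigma(Y)$. ■

**Lemma 4** If $R$ is sampled from $x\in P_H$, then $\mathbf E[F(R)\mathbf 1\{R\text{ infeasible}\}]\le\gamma\,\mathrm{OPT}$.

**Proof** Put $Y_i=c^i(R\cap L_H)/b^i$, with $Y_i=0$ if $b^i=0$. Then $\mathbf EY_i\le1-\gamma$ and $\operatorname{Var}Y_i\le\delta$.

Scan $R\cap L_H$, starting a new group whenever the next article would make the current group exceed some $b^i$. Every group except the last uses more than half of some positive $b^i$. There are thus at most $1+2\sum_iY_i$ groups. Each group together with $H$ is feasible, so monotonicity and subadditivity give
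$$F(R)\le\Big(1+2\sum_iY_i\Big)\mathrm{OPT}.$$

If $R$ is infeasible, its largest $Y_i$ exceeds $1$. For this index,
$$\frac{Y_i-\mathbf EY_i}\gamma\ge1+\frac{Y_i-1}\gamma\ge Y_i>1.$$
It follows that $F(R)\le3dY_i\,\mathrm{OPT}\le3d\gamma^{-2}(Y_i-\mathbf EY_i)^2\,\mathrm{OPT}$. Summing the last expression over all $i$ and taking expectations gives the bound $3d^2\delta\gamma^{-2}\,\mathrm{OPT}=\gamma\,\mathrm{OPT}$. ■

**Theorem 1** Let every $f_j$ be nonnegative and submodular, let every $\mathcal I_j$ be a $k$-system, and let $\varepsilon\in(0,1)$. Algorithm 2 runs in time $n^{O(d^3/\varepsilon^4)}\operatorname{poly}(m,k,d,1/\varepsilon)$. It returns a feasible set $S$ and sets $T_j\subseteq S$ with $T_j\in\mathcal I_j$ such that
$$\mathbf EF(S)\ge\mathbf E\sum_jf_j(T_j)\ge\Big(\frac\lambda{(\lambda+1)^2}-\varepsilon\Big)\mathrm{OPT}.$$
If all the functions are monotone, the ratio is at least $\frac1{\lambda+1}-\varepsilon$.

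**Proof** Feasibility is immediate. The running time follows from $\ell=O(d^3/\varepsilon^4)$ and $\mu\le2(k+1)$, since each projection is a convex quadratic program.

Fix $H$, $x^*$, and $Q_j$ from Lemma 3, and consider the $N$ rounds performed for this $H$. Superscript $t$ refers to round $t$. Put
$$X=\frac1N\sum_{t,j}f_j(T_j^t),\qquad q=\frac1{1+\mu}.$$
Apply Corollary 1 to each category in each round, conditioning on the earlier rounds. With $z^0=(x^*,0,\dots,0)$, this gives
$$\mathbf E\,\frac1N\sum_{t,j}f_j(Q_j\cup T_j^t)\le(1+\mu)\mathbf EX+\mathbf E\,\frac1N\sum_t\langle G^t,z^0-z^t\rangle.\tag{2}$$

We next check the hypotheses of Proposition 3. The squared diameter of $K$ is at most $n+mn^3\le D^2$. We have $a_{jv}\le f_j(\{v\})$ if $\{v\}\in\mathcal I_j$, and $a_{jv}=0$ otherwise. Thus $\sum_ja_{jv}\le F(\{v\})\le1$, and $\|G^t\|^2\le4n+mn\mu^2\le\Gamma^2$.

Write $\bar g_j=\frac1N\sum_tg_j^t$. For every outcome and all $p_1^*,\dots,p_m^*\in[0,n]^V$, Proposition 3 with $z=(x^*,p_1^*,\dots,p_m^*)$ yields
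$$\frac1N\sum_t\langle G^t,z^0-z^t\rangle\le\gamma-\sum_j\langle\bar g_j,p_j^*\rangle.\tag{3}$$

Because Inequality (3) holds for every outcome, the vectors $p_j^*$ may depend on the outcome. Let $v_j$ be an article that occurs most often in $T_j^1,\dots,T_j^N$, and let $\phi_j$ be the fraction of these sets that contain it. Let $p_j^*$ equal $qf_j(Q_j)\le n$ at $v_j$ if $\phi_j>q$, and let all its other entries be zero. If $\phi_j\le q$, let $p_j^*=0$. Then
$$\langle\bar g_j,p_j^*\rangle=(\phi_j-q)_+f_j(Q_j).$$
Applying Proposition 2 to a uniformly random one of the sets $T_j^1,\dots,T_j^N$, we obtain
$$\frac1N\sum_tf_j(Q_j\cup T_j^t)\ge(1-\phi_j)f_j(Q_j)\ge(1-q)f_j(Q_j)-\langle\bar g_j,p_j^*\rangle.\tag{4}$$
When Inequalities (3) and (4) are substituted into Inequality (2), the terms containing $p_j^*$ cancel. What remains is
$$(1-q)\sum_jf_j(Q_j)\le(1+\mu)\mathbf EX+\gamma.\tag{5}$$
For monotone functions, take $p_j^*=0$ and use $f_j(Q_j\cup T_j^t)\ge f_j(Q_j)$. Then Inequality (5) holds without the factor $1-q$.

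Let $\rho=\lambda/(\lambda+1)^2$ in general, and let $\rho=1/(\lambda+1)$ in the monotone case. In both cases $\rho\le1/2$. Since $1+\mu\le(1+\lambda)/(1-\gamma)$, we have
$$\frac{1-q}{1+\mu}=\frac\mu{(1+\mu)^2}\ge\frac{(1-\gamma)\lambda}{(1+\lambda)^2},\qquad\frac1{1+\mu}\ge\frac{1-\gamma}{1+\lambda}.$$
Lemma 3 and $\mathrm{OPT}\ge1$ now give
$$\mathbf EX\ge\big((1-\gamma)^2\rho-\gamma\big)\mathrm{OPT}\ge(\rho-2\gamma)\mathrm{OPT}.$$
By Lemma 4, the rounds with infeasible $R$ contribute at most $\gamma\,\mathrm{OPT}$ to $\mathbf EX$. The value of the best record is at least the contribution of the other rounds to $X$. Its expectation is therefore at least $(\rho-3\gamma)\mathrm{OPT}=(\rho-\varepsilon)\mathrm{OPT}$. ■

To compare with Ref. [1], note that $(\lambda+1)^2/\lambda=\lambda+2+1/\lambda$ and $\lambda=k+k/(\mathrm e^k-1)<k+1$. For $k\ge2$, our factor is thus below $k+3.5<2(k+1)$. The case $k=1$ is in the table.

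## 4 Two-Stage Maximization Subject to Knapsack and Matroid Constraints

We now assume that each $\mathcal I_j$ is an intersection of $k\ge12$ matroids, and that there is one knapsack with positive costs $c$ and budget $B$. The functions are still only nonnegative and submodular.

### 4.1 Algorithm

In Theorem 1, non-monotonicity costs an additive $1$ in the factor because articles are used with frequency up to about $1/k$. Here we lower that frequency to $O(\log k/k^2)$. We run the density rule of Ref. [1], but accept each examined article with only this small probability. The examined articles are kept in a pool, and a random part of the pool may be added to the output. The good articles of the pool then count toward $F$, although the algorithm never identifies them.

Random acceptance is borrowed from sample greedy [16], augmentation by a single article from Ref. [17], and the insertion-order weights from Ref. [18].

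Each $T_j$ is ordered by insertion time and carries the weights $w_j$ of Proposition 1, recomputed after every change. Consider $v\notin T_j$ with $\{v\}\in\mathcal I_j$. For $l=1,\dots,k$, let $Y_l\subseteq T_j$ be a set of minimum weight such that $(T_j\setminus Y_l)+v$ is independent in the $l$-th matroid. Define
$$\nabla_j(v)=\Big(f_j(v\mid T_j)-\sum_{l=1}^kw_j(Y_l)\Big)_+.$$
For all other $v$, put $\nabla_j(v)=0$. Let $\nabla(v)=\sum_j\nabla_j(v)$ and $X=\sum_jf_j(T_j)$.

To *offer* $v$ means to replace $T_j$ by $(T_j\setminus\bigcup_lY_l)+v$ for every $j$ with $\nabla_j(v)>0$. By Proposition 1, this increases $X$ by at least $\nabla(v)$. An inserted article has positive weight, and deletions never lower the remaining weights. Hence all weights stay positive, and each $Y_l$ has at most one element and is easy to find.

Set
$$s=\lfloor k/2\rfloor,\qquad\kappa=k-s,\qquad\nu=s(\kappa/2-1)-1,\qquad\beta=\frac{\ln\nu}\nu.$$

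**Algorithm 3 Replacement greedy with a pool**

1. Set $U=\{v:c_v\le B/2\}$, $A=C=\varnothing$, and $T_j=\varnothing$ for all $j$.
2. Repeat the following pass.
   - Record $A$ with score $X$. For each $v\notin A$ with $c(A)+c_v\le B$, record $A+v$ with score $X+\nabla(v)$.
   - If no $v\in U$ has $\nabla(v)>0$, go to Line 3. Otherwise let $v\in U$ maximize $\nabla(v)/c_v$.
   - If $c_v\ge B/\kappa$, or $c(A)+c_v>B/2$, or $c(C)+c_v>(\nu+1)B/\kappa$, go to Line 3.
   - Move $v$ from $U$ to $C$. With probability $\beta$, also add $v$ to $A$ and offer it.
3. Split $C$ into $C_1,\dots,C_s$ by putting each article in turn into a currently cheapest part.
4. Let $S_0$ be a recorded set with the largest score $M$. Return each of $A\cup C_1,\dots,A\cup C_s$ with probability $1/(k+1)$, and return $S_0$ with the remaining probability $(\kappa+1)/(k+1)$.

### 4.2 Analysis

There are at most $n+1$ passes. We always have $c(A)\le B/2$. Each part $C_y$ costs at most
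$$\frac{c(C)}s+\frac B\kappa\le\frac{(\nu+1)B}{s\kappa}+\frac B\kappa=\frac B2.$$
Hence the output $S$ is feasible.

Superscript $i=0,1,\dots$ denotes the state at the start of pass $i$. The symbols $A$, $C$, and $M$ without a superscript denote final values. Define
$$W=\sum_{y=1}^sF(A\cup C_y)+(\kappa+1)M,\qquad\Psi=\min_i\sum_jf_j(O_j\cup T_j^i),$$
$$Z^i=\Psi-W+\kappa(M-X^i).$$
Since $F(S_0)\ge M$, we have $(k+1)\mathbf EF(S)\ge\mathbf EW$. Pass $0$ shows that $\Psi\le\mathrm{OPT}$. At the pass attaining the minimum in $\Psi$, every $T_j^i$ is contained in $A$, and $A$ contains each article with probability at most $\beta$. Proposition 2 therefore gives
$$\mathbf E\Psi\ge(1-\beta)\mathrm{OPT}.\tag{6}$$

The set $S^*$ has at most one article $o$ with $c_o>B/2$. Put $b=B-c_o$ if $o$ exists, and put $b=B$ otherwise. In both cases $c(S^*\cap U^i)\le b\le B$.

**Lemma 5** If $c(A^i)\le b$, then $\sum_{v\in S^*\cap U^i}\nabla^i(v)\ge Z^i$.

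**Proof** Fix $j$ and write $T=T_j^i$. Partition $O_j\setminus T$ into the $s$ possibly empty sets $P_y=(O_j\setminus T)\cap C^i\cap C_y$ and singletons. The article of each singleton lies in $U^i$ or equals $o$.

Apply Proposition 4 to this partition in each of the $k$ matroids. We obtain a set $Y_{l,P}\subseteq T$ for every matroid $l$ and part $P$, and for fixed $l$ these sets are disjoint. Put $\omega_P=\sum_lw_j(Y_{l,P})$. Then $\sum_P\omega_P\le kw_j(T)\le kf_j(T)$.

For $P=P_y$, the set $(T\setminus\bigcup_lY_{l,P})\cup P$ belongs to $\mathcal I_j$ and is contained in $A\cup C_y$. By Proposition 1, its value is at least $f_j(T)+f_j(P\mid T)-\omega_P$. For a singleton part $P=\{v\}$, we have $\nabla_j^i(v)\ge f_j(P\mid T)-\omega_P$. Also, $\sum_Pf_j(P\mid T)\ge f_j(O_j\cup T)-f_j(T)$. Summing over all parts and all categories gives
$$\sum_{y=1}^sF(A\cup C_y)-sX^i+\nabla^i(o)+\sum_{v\in S^*\cap U^i}\nabla^i(v)\ge\Psi-(k+1)X^i,$$
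where $\nabla^i(o)$ is read as $0$ if $o$ does not exist.

The set $A^i$ was recorded. If $o$ exists, so was $A^i+o$, because $c(A^i)\le b$. Thus $\nabla^i(o)\le M-X^i$. Substituting this bound and $k=s+\kappa$ proves the lemma. ■

**Lemma 6** $\mathbf E[\Psi-W]\le(\mathrm e^{1-\kappa/2}+1/\nu)\,\mathrm{OPT}$.

**Proof** Put $u_v=\kappa c_v/B$, so that $0<u_v<1$ for $v\in C$. Let $\Pi=\prod_{v\in A}(1-u_v)$. We first show that every outcome satisfies
$$\Psi-W\le\big(\mathrm e^{1-\kappa/2}+\Pi\cdot\mathbf 1\{u(C)>\nu\}\big)\mathrm{OPT}.\tag{7}$$

We may assume $\Psi>W$. Then $Z^i\ge\Psi-W>0$ for all $i$, and $Z^0\le\Psi\le\mathrm{OPT}$. Consider a pass with $c(A^i)\le b$. By Lemma 5, we have $b>0$, and the pass selects an article $v$ with
$$\nabla^i(v)\ge c_vZ^i/b.\tag{8}$$
If $v$ is accepted, then $Z^{i+1}\le(1-\kappa c_v/b)Z^i$. If $v$ enters the pool without being accepted, then $Z^{i+1}=Z^i$. We distinguish two cases.

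**Case 1** Some pass has $c(A^i)>b$. At the first such pass,
$$\Psi-W\le Z^i\le\mathrm e^{-\kappa c(A^i)/b}Z^0\le\mathrm e^{-\kappa}\,\mathrm{OPT},$$
so Inequality (7) holds.

**Case 2** Every pass has $c(A^i)\le b$. Since $b\le B$, we get $\Psi-W\le\Pi\cdot\mathrm{OPT}$. The last pass $i$ selects an article $v$, and it records $A+v$ because $c(A)\le B/2$ and $c_v\le B/2$.

If $c_v\ge B/\kappa$, then Inequality (8) gives $\nabla^i(v)\ge Z^i/\kappa>M-X^i$, which contradicts the choice of $M$. Hence $u_v<1$, and one of the other two stopping conditions holds. If $c(A)+c_v>B/2$, then $u(A)>\kappa/2-1$, and so $\Pi\le\mathrm e^{1-\kappa/2}$. Otherwise $u(C)>\nu$. This proves Inequality (7).

It remains to take expectations. Consider the process
$$\mathrm e^{\beta u(C^i)}\prod_{v\in A^i}(1-u_v).$$
It starts at $1$. A pass that moves $v$ to $C$ multiplies it, in conditional expectation, by $\mathrm e^{\beta u_v}(1-\beta u_v)\le1$. The number of passes is bounded, so $\mathbf E[\mathrm e^{\beta u(C)}\Pi]\le1$. Consequently,
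$$\mathbf E[\Pi\cdot\mathbf 1\{u(C)>\nu\}]\le\mathrm e^{-\beta\nu}=1/\nu.\qquad\blacksquare$$

**Theorem 2** Let every $f_j$ be nonnegative and submodular, let every $\mathcal I_j$ be an intersection of $k\ge12$ matroids, and let there be one knapsack with positive costs. In time polynomial in $n$, $m$, and $k$, Algorithm 3 returns a feasible set $S$ with
$$\mathbf EF(S)\ge\frac1{k+1}\Big(1-\frac{1+\ln\nu}\nu-\mathrm e^{1-\kappa/2}\Big)\mathrm{OPT}.$$
This ratio exceeds $1/(2(k+1))$ for all $k\ge12$, and it equals $1/(k+1+O(\log k/k))$.

**Proof** By Inequality (6) and Lemma 6,
$$(k+1)\mathbf EF(S)\ge\mathbf EW\ge\big(1-\beta-1/\nu-\mathrm e^{1-\kappa/2}\big)\mathrm{OPT},$$
which is the stated bound. For $k\ge12$ we have $\nu\ge11$ and $\kappa\ge6$, so the expression in parentheses is greater than $0.55$. Since $\nu=k^2/8-O(k)$, this expression is $1-O(\log k/k^2)$. ■

## 5 Conclusion

The guarantee of Ref. [1] can be improved for every $k$, and asymptotically doubled, without assuming monotonicity or matroid structure. For nonnegative submodular functions, randomized algorithms achieve the factor $k+2+o(1)$ for $k$-systems with a fixed number of knapsacks. For $k$ matroids and one knapsack with positive costs, they achieve $k+1+o(1)$ when only the first-stage set is required. We leave open whether the latter factor is attainable for all $k$-systems, and whether the two algorithms can be derandomized.
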